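# Optimal Experimental Design from a Few Random Contrasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal design divides a sampling budget among $m$ candidate measurements so as to minimize the average or the worst variance of a family of linear estimates. First-order methods for the worst-case problem, a covering semidefinite program, need a number of iterations that grows polynomially with the width or the size of the instance. We show that $(1+\varepsilon)$-optimal A-, E- and transductive designs can be computed from $\mathrm{poly}(\varepsilon^{-1}\log(\text{size}))$ linear solves and constant-accuracy subproblems, each involving a single linear estimate. The count does not depend on the width. The main step is a generalization theorem: a smoothed design fitted to $O(\varepsilon^{-2}\log m)$ Gaussian combinations of the target estimates is nearly optimal for the whole family. On graphs, each subproblem reduces to a few minimum-cost flows. For fixed $\varepsilon$, this gives $m^{1+o(1)}$-time algorithms for designing pairwise comparisons, maximizing algebraic connectivity, minimizing total effective resistance, and finding the reversible Markov chain with the largest spectral gap.

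## 1 Introduction

A learner who can choose what to measure must decide how often to take each measurement. In a linear model, an allocation determines an information matrix, and the inverse of that matrix gives the variance of every linear estimate, or *contrast*. A-optimal design minimizes the sum of the variances of given contrasts. Transductive design minimizes the largest of them, and it governs sample complexity in linear bandits (Fiez et al., 2019). E-optimal design minimizes the variance in the worst direction.

With one contrast, the problem is $\ell_1$ minimization (Elfving, 1952). With many, it becomes a conic program with a matrix variable (Sagnol, 2011). This paper shows that the many-contrast problem reduces to polylogarithmically many problems with one contrast. We study fractional designs, which are also the input to rounding methods such as that of Allen-Zhu et al. (2021).

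### 1.1 Motivations

**Design on graphs.** When each measurement compares two items, the information matrix is a graph Laplacian. Its spectrum controls the accuracy of the learned ranking (Osting et al., 2014; Shah et al., 2016). A-optimal design then minimizes total effective resistance (Ghosh et al., 2008), and E-optimal design maximizes algebraic connectivity (Sun et al., 2006). With a budget at every vertex, E-optimal design is the spectral-gap form of the fastest mixing Markov chain problem (Boyd et al., 2004). That problem also arises in choosing gossip weights for decentralized computation (Boyd et al., 2006).

Interior-point methods solve these programs and continue to improve (Song and Zhang, 2026), but they work with dense matrices. Lau et al. (2024) compute reweighted eigenvalues by combining matrix multiplicative weights with flows. Their number of rounds grows polynomially with the inverse of the optimal eigenvalue, which can be of order $n^2$ on $n$ vertices. To our knowledge, no almost-linear-time $(1+\varepsilon)$-approximation was known for any of these graph problems.

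**Removing the dependence on width.** E-optimal design is the covering program $\min\{\sum_i w_i:\sum_i w_iM_i\succeq I,\ w\ge0\}$. Its *width* is the largest eigenvalue that an allocation of optimal total weight can produce. Packing programs have solvers whose iteration counts do not depend on the width (Allen-Zhu et al., 2016). A solver for mixed packing and covering was announced by Jambulapati et al. (2020), but its analysis contained an error. Jambulapati et al. (2023, Section 1.3) list the question as open even for pure covering. The method of Elbassioni and Makino (2018) avoids the width, but its iteration bound grows at least linearly with the dimension.

**Optimizing a sketch.** A common heuristic replaces the A-criterion by a randomized trace estimate and minimizes the estimate (Haber et al., 2008; Alexanderian et al., 2014). A few random vectors evaluate any *fixed* design accurately. The minimizer, however, has $m$ free parameters and depends on those vectors, so it might overfit. Dimension reduction of the dual program controls the optimal value (Olesker-Taylor and Zanetti, 2022; Kwok et al., 2022), but it does not certify the fitted weights.

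### 1.2 Contributions and Organization

1. *We prove that a smoothed design does not overfit its sketch.* Fitting $r$ Gaussian contrasts with smoothing exponent $p$ loses essentially a factor $m^{1/p}(1+2p/r)$, whatever the dimension or conditioning (Theorem 1).

2. *We give a width-independent reduction from covering programs to single-contrast problems.* It applies to arbitrary positive semidefinite matrices, to all three criteria, and to any family of disjoint budgets (Theorems 2 and 3).

3. *We obtain almost-linear-time algorithms on graphs.* The budget may be a total cost (Theorem 4) or a cap at every vertex (Theorem 5). The second case includes the fastest mixing chain.

For Laplacian constraints, this settles the existence of an almost-linear-time covering solver with only logarithmic dependence on the numerical range. For arbitrary matrices, our iterations call a convex program in one vector. We do not claim a general solver that uses only matrix-vector products or has polylogarithmic depth.

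**Organization.** Section 2 treats A-optimal design. Section 3 treats the worst-case criteria and graphs. Section 4 adds vertex budgets. All proofs are in the appendices.

## 2 An Illustrative Example: A-Optimal Design

### 2.1 Problem Formulation

We are given $m\ge2$ positive semidefinite $d\times d$ matrices $M_1,\dots,M_m$, in factored form, with a positive definite sum. The indices are partitioned into groups $I_1,\dots,I_k$, each with its own budget. The classical problem has $k=1$. Define

$$
\mathcal W=\Big\{w\in\mathbb R^m_{\ge0}:\sum_{i\in I_j}w_i\le1\ \text{ for all } j\Big\},\qquad M(w)=\sum_iw_iM_i .
$$

The contrasts are the columns of a nonzero matrix $K\in\mathbb R^{d\times d'}$, which we access through matrix-vector products. The A-criterion is

$$
\Phi_A(w)=\operatorname{tr}\big(K^\top M(w)^{-1}K\big).
$$

Every criterion $\Phi$ is set to $+\infty$ when $M(w)$ is singular, and $\Phi^*$ denotes its infimum over $\mathcal W$. The uniform design $u=(1/m,\dots,1/m)$ satisfies $w\le mu$ for all $w\in\mathcal W$. Hence

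$$
\Phi^*\le\Phi(u)\le m\Phi^*. \tag{1}
$$

For vectors or matrices with $d$ rows, write $\langle V,\Delta\rangle_i=\operatorname{tr}(V^\top M_i\Delta)$ and $\|V\|_i^2=\langle V,V\rangle_i$. The $c$-th column of $V$ is $V_c$.

### 2.2 The Sampled Design and Its Stationarity Condition

Fix $p\ge2$, an integer $r\ge1$, and $\zeta>0$. For $V\in\mathbb R^{d\times r}$ and $i\in I_j$, define

$$
s_i(V)=\|V\|_i^2+\zeta,\qquad N_j(V)=\Big(\sum_{i\in I_j}s_i(V)^p\Big)^{1/p},\qquad w_i(V)=\Big(\frac{s_i(V)}{N_j(V)}\Big)^{p-1}.
$$

Let $\Psi=\sum_jN_j$ and $p'=p/(p-1)$. The weights are the partial derivatives of $N_j$ with respect to the $s_i$. Direct calculation and Hölder's inequality give

$$
\sum_{i\in I_j}w_i^{p'}=1,\qquad\sum_{i\in I_j}w_i\le m^{1/p},\qquad\sum_{i\in I_j}w_is_i=N_j,\qquad\nabla\Psi(V)=2M(w(V))V. \tag{2}
$$

Draw $G\in\mathbb R^{d\times r}$ with independent columns $G_c\sim\mathcal N(0,KK^\top/r)$. Let $V^\circ$ be the unique maximizer of

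$$
J(V)=2\operatorname{tr}(G^\top V)-\Psi(V).
$$

We call $w^\circ=w(V^\circ)$ the *sampled design*. It satisfies the stationarity condition

$$
M(w^\circ)V^\circ=G. \tag{3}
$$

**Theorem 1 (Generalization).** *The vector $m^{-1/p}w^\circ$ belongs to $\mathcal W$, and*

$$
\mathbb E\,\Phi_A(w^\circ)\le\Big(1+\frac{2(p-1)}r\Big)\big(\Phi_A^*+m\zeta\big).
$$

Thus $p\asymp\varepsilon^{-1}\log m$, $r\asymp\varepsilon^{-2}\log m$ and a small $\zeta$ give a $(1+\varepsilon)$-optimal design in expectation.

**Remark 1 (Stationarity as a mixture of shares).** Take $k=1$ and ignore $\zeta$. By (2), the numbers $w_i^\circ\|V_c^\circ\|_i^2/\Psi(V^\circ)$ form a joint distribution on measurements $i$ and contrasts $c$. Let $\mu_c$ be its marginal on contrasts and $h_i^c$ the conditional probability of $i$ given $c$. Then $(w_i^\circ)^{p'}=\sum_c\mu_ch_i^c$. Qin and You (2023, Theorem 4) use Euler's identity to put the optimality conditions of maximin allocation in this form. Our proof uses the opposite conditional, $\|V_c^\circ\|_i^2/s_i$. It bounds how strongly $w_i^\circ$ reacts to contrast $c$, and its average over $c$ is at most $1/r$.

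### 2.3 Fitting One Contrast at a Time

We maximize $J$ using the following primitive.

**Definition 1 (Single-contrast oracle).** Given $w\in(0,1]^m$ and $b\in\mathbb R^k_{\ge0}$, let

$$
Q(v)=v^\top M(w)v+\sum_{j=1}^k\Big(\max_{i\in I_j}\|v\|_i-b_j\Big)_+^2,\qquad v\in\mathbb R^d.
$$

An *$\alpha$-oracle*, for $\alpha\ge1$, takes $(w,b,g,\xi,\Lambda)$ and returns $z\in\mathbb R^d$ with

$$
2g^\top z-Q(z)\ge\frac1\alpha\max_v\{2g^\top v-Q(v)\}-\xi .
$$

This guarantee is required only when

$$
\min_iw_i\ge1/\Lambda,\qquad g^\top M(w)^{-1}g\le\Lambda\xi,\qquad\max_jb_j^2\le\Lambda\xi. \tag{4}
$$

The parameter $\Lambda\ge2$ bounds the numerical range of a call. If the $M_i$ have rank one, the problem is a convex quadratic program.

We also use a *linear solver*. Given $w$ with entries in $[\varepsilon/(4m),1]$, it supplies a symmetric linear operator $Z$ with $M(w)^{-1}\preceq Z\preceq(1+\varepsilon)M(w)^{-1}$.

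We count real arithmetic operations. Auxiliary randomized routines are run with failure probability small enough that all of them succeed with probability at least $0.99$. Expectations below refer to the run in which any failed answer is replaced by a valid one.

Fix $\varepsilon\in(0,1/4]$ and a sufficiently large absolute constant $C$. Put

$$
L=\log\frac{\alpha md'}\varepsilon,\qquad p=\Big\lceil\frac{CL}\varepsilon\Big\rceil,\qquad r=\Big\lceil\frac p\varepsilon\Big\rceil,\qquad\lambda=\frac1{64pr},\qquad\kappa=\frac\lambda{2r\alpha}.
$$

**Algorithm 1 (A-optimal design).**

1. Estimate $\Phi_A(u)$ to obtain $\nu$ with $\nu\le\Phi_A^*\le8m\nu$. Set
$$
\zeta=\frac{\varepsilon\nu}m,\quad\Gamma=\frac{16m^3\nu}{\varepsilon^2},\quad\gamma=\frac{\zeta\varepsilon^2}{2pm^2},\quad\xi=\frac{\kappa\gamma}4,\quad\Lambda=\frac{32\Gamma}\xi\Big(\frac{8\Gamma}\zeta\Big)^p.
$$
2. Draw $G$ with fresh randomness and set $V=0$.
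3. Repeat $\lceil\kappa^{-1}\log(2\Gamma/\gamma)\rceil$ times:
   - Set $w=w(V)$ and $b_j=2\sqrt{N_j(V)}$.
   - For each $c\le r$, call the oracle with $g_c=G_c-M(w)V_c$ to obtain $z_c$.
   - Set $V\leftarrow V+\lambda[z_1,\dots,z_r]$.
4. Return $\widehat w=(w(V)+\varepsilon u)/(m^{1/p}+\varepsilon)$.

**Theorem 2.** *Algorithm 1 returns $\widehat w\in\mathcal W$ with $\widehat w\ge\varepsilon u/2$ and*

$$
\mathbb E\,\Phi_A(\widehat w)\le(1+10\varepsilon)\Phi_A^* .
$$

*It makes $O(\alpha L^5\varepsilon^{-7})$ oracle calls, each with $\log\Lambda=O(L^2/\varepsilon)$.*

### 2.4 Discussions

**The oracle is itself a design problem.** For $\theta,b\ge0$, we have $(\theta-b)_+^2=\sup_{0\le t<1}\{t\theta^2-b^2t/(1-t)\}$. The maximization in Definition 1 is therefore dual to choosing $y\in\mathcal W$ to minimize $g^\top M(w+y)^{-1}g$ plus a convex charge for each budget. This is a design problem with one contrast and prior information $M(w)$.

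**Why linear solves are not our only primitive.** Take $k=1$, $M_i=a_ia_i^\top$ and $K=g$. Elfving's theorem gives $\Phi_A^*=\min\{\|x\|_1^2:\sum_ix_ia_i=g\}$. Any general design solver thus approximates $\ell_1$ minimization. Known methods for that problem based on weighted least squares use polynomially many solves; see Ene and Vladu (2019).

**Earlier techniques.** Step 3 is a form of iterative refinement (Adil et al., 2019). Splitting a residual problem across columns appears in the multicommodity flow algorithm of Chen and Ye (2024). The proof of Theorem 1 uses the Gaussian integration by parts behind Stein's (1981) risk estimate.

## 3 General Design Problems

### 3.1 Preliminary

Let $\mathcal R_E(w)=K^\top M(w)^{-1}K$, and let $\mathcal R_T(w)$ be its diagonal part. The worst-case criteria are

$$
\Phi_E(w)=\lambda_{\max}(\mathcal R_E(w)),\qquad\Phi_T(w)=\lambda_{\max}(\mathcal R_T(w)).
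$$

Both are convex and satisfy (1).

**Example 1 (Covering programs).** For $k=1$,
$$
\Phi_E^*=\inf\Big\{\sum_ix_i:\sum_ix_iM_i\succeq KK^\top,\ x\ge0\Big\}.
$$
A design $w$ gives the feasible point $x=\Phi_E(w)w$. The choice $K=I$ is E-optimal design.

**Example 2 (Transductive design).** The value $\Phi_T(w)$ is the largest variance among the columns of $K$. In best-arm identification for linear bandits, the columns are differences of arms divided by their gaps.

### 3.2 Reduction to the A-Criterion

We run a multiplicative-weights scheme (Arora et al., 2012) with a polynomial potential. Its gain matrices are covariance matrices, so mixing in the best design found so far bounds their size.

Let $\mathcal R$ be $\mathcal R_E$ or $\mathcal R_T$. Let $\ell\ge3$ be the least odd integer with $(d')^{1/\ell}\le1+\varepsilon$, and put $T=\lceil16\ell/\varepsilon^4\rceil$.

**Algorithm 2 (Worst-case design).** Start with $\bar w=u$. Perform the following stage $\lceil\log_2m\rceil+1$ times, and then return $\bar w$.

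1. Set $S_0=0$. For $t=0,\dots,T-1$:
   - Run Algorithm 1 with contrast matrix $KS_t^{(\ell-1)/2}$, or with $K$ if $t=0$. Call its output $\widehat w^t$.
   - Set $w^t=(1-\varepsilon)\widehat w^t+\varepsilon\bar w$.
   - Construct a symmetric operator $R_t$ with $\mathcal R(w^t)\preceq R_t\preceq(1+\varepsilon)^3\mathcal R(w^t)$, diagonal if $\mathcal R=\mathcal R_T$.
   - Set $S_{t+1}=S_t+R_t$, stored as a list of operators.
2. Set $\bar w\leftarrow T^{-1}\sum_{t<T}w^t$.

**Theorem 3 (Width-independent reduction).** *For each $\Phi\in\{\Phi_A,\Phi_E,\Phi_T\}$, one can compute $w\in\mathcal W$ with $\mathbb E\,\Phi(w)\le(1+O(\varepsilon))\Phi^*$. The computation uses $\alpha\cdot\mathrm{poly}(L/\varepsilon)$ of each of the following:*

- *oracle calls with $\log\Lambda=O(L^2/\varepsilon)$;*
- *constructions and applications of the linear solver;*
- *vector operations, and products with $K$, the factors of the $M_i$, and their transposes.*

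Since $\Phi(w)\ge\Phi^*$ always, Markov's inequality applies to $\Phi(w)-\Phi^*$. After rescaling $\varepsilon$ by a constant, the output is $(1+\varepsilon)$-optimal with probability at least $0.9$.

### 3.3 Almost-Linear Time on Graphs

Consider a connected graph with $n$ vertices and $m$ edges. Ground one vertex by deleting its coordinate, so that $d=n-1$. For edge weights $q$, let $\mathcal L(q)$ be the grounded Laplacian. A *graph instance* has

$$
M_e=a_e(\mathbf 1_x-\mathbf 1_y)(\mathbf 1_x-\mathbf 1_y)^\top\quad\text{for }e=xy,\qquad U^{-1}\le a_e\le U .
$$

Call a group a *star* if its edges have a common endpoint and a common coefficient $a_e$.

**Proposition 1.** *Suppose that every group of a graph instance, except possibly $I_1$, is a star. Then a $16$-oracle can be implemented, with high probability, in time $m^{1+o(1)}\operatorname{polylog}(mU\Lambda)$.*

Let $\tau_K\ge d'$ bound the time of a product with $K$ or $K^\top$. In Theorems 4 and 5, the criteria are evaluated at the information matrix $\mathcal L(q)$.

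**Theorem 4 (Total budget).** *Let the edges have costs $c_e\in[U^{-1},U]$, and let $\Phi\in\{\Phi_A,\Phi_E,\Phi_T\}$. With probability at least $0.9$, one can find weights that are $(1+\varepsilon)$-optimal over $\{q\ge0:\sum_ec_eq_e\le1\}$ in time*

$$
\big(m^{1+o(1)}+\tau_K\big)\cdot\mathrm{poly}\big(\varepsilon^{-1}\log(mUd')\big). \tag{5}
$$

For example, let $K$ be the centering matrix $I-\mathbf 1\mathbf 1^\top/n$ with the grounded row deleted. Then $\tau_K=O(n)$, the total effective resistance is $n\Phi_A$, and the algebraic connectivity is $1/\Phi_E$.

## 4 Extensions

### 4.1 Overlapping Budgets

Suppose that each item can take part in only a limited number of comparisons. For caps $\pi_x>0$, the feasible set is

$$
\mathcal Q_\pi=\Big\{q\ge0:\sum_{e\ni x}q_e\le\pi_x\ \text{ for every vertex }x\Big\}.
$$

Each edge now draws on two budgets. We make the budgets disjoint by subdividing every edge into three. The outer segments enforce the caps loosely, and the middle segments enforce one weighted average of the caps exactly.

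**Theorem 5 (Vertex budgets).** *Let $\pi_x\in[U^{-1},U]$ and $\Phi\in\{\Phi_A,\Phi_E,\Phi_T\}$. With probability at least $0.9$, one can find weights that are $(1+\varepsilon)$-optimal over $\mathcal Q_\pi$ in time (5).*

### 4.2 The Fastest Mixing Markov Chain

Let $\pi$ be a probability vector. Chains that are reversible with respect to $\pi$, and that either hold or move along an edge, correspond to $q\in\mathcal Q_\pi$ through $P_{xy}=q_{xy}/\pi_x$. Their spectral gap satisfies

$$
\frac1{1-\lambda_2(P)}=\sup_{f\text{ nonconstant}}\frac{\operatorname{Var}_\pi(f)}{\sum_{xy}q_{xy}(f_x-f_y)^2},
$$

where the sum runs over edges. The ratio is unchanged by adding a constant to $f$, so $f$ may be grounded. The right side then equals $\Phi_E$ for $K=(I-\pi\mathbf 1^\top)\operatorname{diag}(\pi)^{1/2}$ with the grounded row deleted. Here $\tau_K=O(n)$, and Theorem 5 gives the following.

**Corollary 1.** *Given a connected graph and a positive distribution $\pi$, one can compute a $\pi$-reversible chain on the graph whose spectral gap is at least $1-\varepsilon$ times the largest possible. The algorithm succeeds with probability at least $0.9$ and runs in time $m^{1+o(1)}\mathrm{poly}(\varepsilon^{-1}\log(1/\min_x\pi_x))$.*

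## 5 Conclusion

A smoothed design fitted to logarithmically many random contrasts is nearly optimal for the family from which they were drawn. This reduces covering semidefinite programs to problems in one vector, with no dependence on width. On graphs it gives almost-linear running times.

The exponents of $1/\varepsilon$ and of the logarithms are large, and we make no claim about practical speed. We have also not treated semidefinite packing constraints. Two natural next questions are whether the reduction extends to such constraints, and whether the flow computations can be replaced by a routine with only polylogarithmic overhead.

# Appendix

## A Proof of Theorem 1

### A.1 Preliminary

As a function of $(s_i)_{i\in I_j}$, the norm $N_j$ is convex. Its Hessian is $(p-1)[\operatorname{diag}(w_i/s_i)-ww^\top/N_j]$. Along a direction $\Delta$, the first two derivatives of $s_i$ are $2\langle V,\Delta\rangle_i$ and $2\|\Delta\|_i^2$. The chain rule and Cauchy–Schwarz give

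$$
\sum_{i\in I_j}w_i\|\Delta\|_i^2\le\tfrac12\nabla^2N_j(V)[\Delta,\Delta]\le\sum_{i\in I_j}w_i\Big(\|\Delta\|_i^2+2(p-1)\frac{\langle V,\Delta\rangle_i^2}{s_i}\Big)\le2p\sum_{i\in I_j}w_i\|\Delta\|_i^2. \tag{6}
$$

Let $y\in\mathcal W$ satisfy $M(y)\succ0$. Since $N_j\ge\max_{i\in I_j}s_i$, for every $V$ we have

$$
\Psi(V)\ge\operatorname{tr}(V^\top M(y)V),\qquad\text{and hence}\qquad J(V)\le\operatorname{tr}(G^\top M(y)^{-1}G). \tag{7}
$$

By (6) and (7), $\Psi$ is smooth, has a positive definite Hessian, and grows quadratically. Thus $V^\circ$ exists and is unique for every $G$. By the inverse function theorem, $G\mapsto V^\circ$ is smooth with Jacobian $H^{-1}$, where $H=\frac12\nabla^2\Psi(V^\circ)$.

The inequality $J(V^\circ)\ge J(0)$, together with (7), shows that $V^\circ$ grows at most linearly in $G$. Moreover $w_i^\circ\ge(\zeta/\Psi(V^\circ))^{p-1}$, so the lower bound in (6) shows that $H^{-1}$ grows at most polynomially. Gaussian integration by parts is therefore valid for this map.

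### A.2 Completing the Proof

Feasibility of $m^{-1/p}w^\circ$ follows from (2).

View $H$ as an $r\times r$ array of $d\times d$ blocks. Apply (6) to a direction supported on column $c$, and use Cauchy–Schwarz within that column. This gives

$$
H_{cc}\preceq\sum_iw_i^\circ\Big(1+2(p-1)\frac{\|V_c^\circ\|_i^2}{s_i(V^\circ)}\Big)M_i .
$$

Since $\sum_c\|V_c^\circ\|_i^2\le s_i(V^\circ)$, averaging over $c$ yields

$$
\frac1r\sum_cH_{cc}\preceq\eta\,M(w^\circ),\qquad\eta=1+\frac{2(p-1)}r .
$$

The Schur complement formula gives $(H^{-1})_{cc}\succeq(H_{cc})^{-1}$. Matrix inversion is operator convex and order reversing, so

$$
\frac1r\sum_c(H^{-1})_{cc}\succeq\Big(\frac1r\sum_cH_{cc}\Big)^{-1}\succeq\eta^{-1}M(w^\circ)^{-1}.
$$

For $g\sim\mathcal N(0,\Sigma)$, Stein's identity states that $\mathbb E[g^\top f(g)]=\mathbb E\operatorname{tr}(\Sigma\,\partial f/\partial g)$. Applying it to each column of $G$ gives

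$$
\mathbb E\operatorname{tr}(G^\top V^\circ)=\frac1r\sum_c\mathbb E\operatorname{tr}\big(KK^\top(H^{-1})_{cc}\big)\ge\eta^{-1}\,\mathbb E\,\Phi_A(w^\circ). \tag{8}
$$

By (2) and (3), $\Psi(V^\circ)=\operatorname{tr}(G^\top V^\circ)+\zeta\sum_iw_i^\circ$. Since $w_i^\circ\le1$, it follows from (7) that

$$
\operatorname{tr}(G^\top V^\circ)=J(V^\circ)+\zeta\sum_iw_i^\circ\le\operatorname{tr}(G^\top M(y)^{-1}G)+m\zeta .
$$

For fixed $y$, the right side has expectation $\Phi_A(y)+m\zeta$. Take the infimum over $y$ and combine with (8). ∎

## B Proof of Theorem 2

### B.1 Bounds on the Bregman Divergence

Fix $V$, and abbreviate $w=w(V)$, $s_i=s_i(V)$ and $N_j=N_j(V)$. Define

$$
D_j(\Delta)=N_j(V+\Delta)-N_j-2\sum_{i\in I_j}w_i\langle V,\Delta\rangle_i,\qquad D=\sum_jD_j .
$$

With $g_c=G_c-M(w)V_c$, we have

$$
J(V+\Delta)-J(V)=2\sum_cg_c^\top\Delta_c-D(\Delta). \tag{9}
$$

Expanding $s_i(V+\Delta)$ and using (2) gives

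$$
D_j(\Delta)=\Big[N_j(V+\Delta)-\sum_{i\in I_j}w_is_i(V+\Delta)\Big]+\sum_{i\in I_j}w_i\|\Delta\|_i^2. \tag{10}
$$

The bracket is nonnegative by Hölder's inequality. Let $Q$ be as in Definition 1 with $b_j=2\sqrt{N_j}$. Our choice of $p$ ensures $m^{1/p}\le1+\varepsilon\le2$.

**Lemma 1.** *For every $\Delta$ and every column $c$, $Q(\Delta_c)\le2D(\Delta)$.*

*Proof.* By (10), $\sum_{i\in I_j}w_i\|\Delta\|_i^2\le D_j(\Delta)$. This bounds the quadratic part of $Q(\Delta_c)$ by $D(\Delta)$.

By Cauchy–Schwarz and (2), $\sum_{i\in I_j}w_i\langle V,\Delta\rangle_i\le\sqrt{N_jD_j(\Delta)}$. Therefore $N_j(V+\Delta)\le(\sqrt{N_j}+\sqrt{D_j(\Delta)})^2$. For $i\in I_j$, it follows that

$$
\|\Delta_c\|_i\le\|\Delta\|_i\le\|V+\Delta\|_i+\|V\|_i\le2\sqrt{N_j}+\sqrt{D_j(\Delta)} .
$$

So the $j$-th remaining term of $Q(\Delta_c)$ is at most $D_j(\Delta)$. ∎

**Lemma 2.** *For every $\Delta$, $\;D(\lambda\Delta)\le\lambda\sum_cQ(\Delta_c)+m4^{-p}\,\Psi(V)$.*

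*Proof.* Fix $j$ and let $\theta=\max_c\max_{i\in I_j}\|\Delta_c\|_i$. Taylor's formula and (6) give

$$
D_j(\lambda\Delta)\le2p\lambda^2\max_{V'}\sum_{i\in I_j}w_i(V')\|\Delta\|_i^2, \tag{11}
$$

where $V'$ ranges over the segment from $V$ to $V+\lambda\Delta$.

*Case 1: $\theta>4\sqrt{N_j}$.* Then $\theta\le2(\theta-b_j)$. We also have $\sum_{i\in I_j}w_i(V')\le2$ and $\|\Delta\|_i^2\le r\theta^2$. Thus

$$
D_j(\lambda\Delta)\le16pr\lambda^2(\theta-b_j)^2\le\lambda(\theta-b_j)^2 .
$$

The last square is the group-$j$ term of $Q(\Delta_c)$ for a column attaining $\theta$.

*Case 2: $\theta\le4\sqrt{N_j}$.* Put $\tau=1/(16p)$. Then $\lambda\|\Delta\|_i\le\tau\sqrt{N_j}$ for all $i\in I_j$. Along the segment, each $\sqrt{s_i}$ changes by at most $\tau\sqrt{N_j}$. Their $\ell_{2p}$ norm $\sqrt{N_j}$ changes by at most $2\tau\sqrt{N_j}$. Writing $\sigma_i=\sqrt{s_i/N_j}$, we have $w_i=\sigma_i^{2p-2}$ and

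$$
w_i(V')\le\Big(\frac{\sigma_i+\tau}{1-2\tau}\Big)^{2p-2}.
$$

If $\sigma_i\ge1/4$, the base is at most $\sigma_ie^{8\tau}$, so $w_i(V')\le3w_i$. If $\sigma_i<1/4$, the base is at most $1/2$, so $w_i(V')\le4^{1-p}$. Now (11) gives

$$
D_j(\lambda\Delta)\le6p\lambda^2\sum_{i\in I_j}w_i\|\Delta\|_i^2+2pm\,4^{1-p}\tau^2N_j\le\lambda\sum_c\sum_{i\in I_j}w_i\|\Delta_c\|_i^2+m4^{-p}N_j .
$$

Summing over $j$ proves the lemma. ∎

Define $\operatorname{err}(V)=J(V^\circ)-J(V)$. A small error forces every weight to be accurate.

**Lemma 3.** *For every $V$, $\;\operatorname{err}(V)\ge\frac\zeta{2p}\sum_i(w_i(V)-w_i^\circ)^2$.*

*Proof.* Apply (9) and (10) at the base point $V^\circ$, where the linear term vanishes by (3). Since $s_i/N_j=w_i^{p'-1}$,

$$
\operatorname{err}(V)\ge\sum_jN_j\Big(1-\sum_{i\in I_j}w_i^\circ w_i^{p'-1}\Big).
$$

Let $f(x)=x^{p'}/p'$. By the first identity in (2), the expression in parentheses equals

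$$
\sum_{i\in I_j}\big[f(w_i^\circ)-f(w_i)-f'(w_i)(w_i^\circ-w_i)\big].
$$

The claim follows because $f''\ge1/p$ on $(0,1]$ and $N_j\ge\zeta$. ∎

### B.2 Completing the Proof

**The scale.** A Gaussian trace estimator approximates the trace of a positive semidefinite matrix within a factor of two, with probability $1-\delta$, from $O(\log(1/\delta))$ products (Avron and Toledo, 2011). Apply it to $K^\top ZK$, where $Z$ is the solver for $M(u)$. The result lies in $[\Phi_A(u)/2,\,4\Phi_A(u)]$. By (1), dividing it by $4m$ gives a valid $\nu$. We condition on $\nu$, which is independent of $G$.

Note that $\Gamma/\gamma=32pm^6/\varepsilon^5$ and $1/\kappa=128\alpha pr^2$. For large enough $C$, therefore,

$$
8m\Gamma4^{-p}\le\kappa\gamma/4. \tag{12}
$$

**A good event.** Let $Y=\operatorname{tr}(G^\top M(u)^{-1}G)$. By (1), $\mathbb EY\le8m^2\nu$. So the event $\mathcal E=\{Y\le\Gamma/2\}$ fails with probability at most $\varepsilon^2/m$. On $\mathcal E$, (7) gives $J(V^\circ)\le\Gamma/2$. Also $\Psi(0)\le m\zeta\le\Gamma/2$, so $\operatorname{err}(0)\le\Gamma$.

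**One iteration.** Work on $\mathcal E$ and suppose that $\operatorname{err}(V)\le\Gamma$. The triangle inequality gives $\Psi(V/2)\le\Psi(V)/4+m\zeta$. Hence

$$
J(V^\circ)\ge J(V/2)\ge\tfrac12J(V)+\tfrac14\Psi(V)-m\zeta,
$$

and so

$$
\Psi(V)\le2J(V^\circ)+2\operatorname{err}(V)+4m\zeta\le8\Gamma .
$$

It follows that $b_j^2\le32\Gamma$ and $w_i\ge\omega:=(\zeta/(8\Gamma))^p$. In particular $M(w)\succeq\omega M(u)$, and

$$
g_c^\top M(w)^{-1}g_c\le2Y/\omega+2\Psi(V)\le32\Gamma/\omega=\Lambda\xi .
$$

Thus every call in this iteration satisfies (4).

For $t\in[0,1]$ we have $Q(tv)\le t^2Q(v)$. Put $\Delta^*=V^\circ-V$ and test column $c$ at $\Delta_c^*/(2r)$. Lemma 1 and (9) give

$$
\sum_c\max_v\{2g_c^\top v-Q(v)\}\ge\frac1{2r}\Big(2\sum_cg_c^\top\Delta^*_c-D(\Delta^*)\Big)=\frac{\operatorname{err}(V)}{2r}.
$$

Let $V^+$ be the next iterate. By (9), Lemma 2 and the oracle guarantee,

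$$
J(V^+)-J(V)\ge\lambda\Big(\frac{\operatorname{err}(V)}{2r\alpha}-r\xi\Big)-8m\Gamma4^{-p}.
$$

Using $\lambda r\le1$ and (12), we obtain

$$
\operatorname{err}(V^+)\le(1-\kappa)\operatorname{err}(V)+\kappa\gamma/2 .
$$

The right side is at most $\Gamma$, so the argument applies to every iteration. The final iterate has $\operatorname{err}(V)\le\gamma$.

**The output.** By (2), $\widehat w\in\mathcal W$ always, and $\widehat w\ge\varepsilon u/2$. On $\mathcal E$, Lemma 3 gives $|w_i(V)-w_i^\circ|\le\varepsilon/m$ for every $i$. Hence $\widehat w\ge w^\circ/(1+2\varepsilon)$. Off $\mathcal E$, (1) gives $\Phi_A(\widehat w)\le2m\Phi_A^*/\varepsilon$. By Theorem 1,

$$
\mathbb E\,\Phi_A(\widehat w)\le\big[(1+2\varepsilon)^2(1+\varepsilon)+2\varepsilon\big]\Phi_A^*\le(1+10\varepsilon)\Phi_A^* .
$$

The number of calls is $O(r\kappa^{-1}L)=O(\alpha L^5\varepsilon^{-7})$, and $\log\Lambda=O(pL)$. ∎

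## C Proof of Theorem 3

Theorem 2 covers $\Phi_A$. We analyze Algorithm 2 for the other two criteria.

**Constructing $R_t$.** We have $w^t\ge\varepsilon u/4$, so a solver $Z$ for $M(w^t)$ is available. For $\Phi_E$, take $R_t=K^\top ZK$.

For $\Phi_T$, use the given factors to write $M(w^t)=BB^\top$. For each column $x$ of $K$, the quantity $\|B^\top Zx\|_2^2$ lies between $1$ and $(1+\varepsilon)^2$ times $x^\top M(w^t)^{-1}x$. A Johnson–Lindenstrauss sketch estimates all these squared norms from $O(\varepsilon^{-2}L)$ products with $K^\top ZB$, as in Spielman and Srivastava (2011). Rescaling the estimates gives the required diagonal $R_t$.

**One stage.** Condition on the design $\bar w$ at the start of the stage, and let $\|\cdot\|_\ell$ be the Schatten norm. Ball et al. (1994) prove that, for $\ell\ge2$,

$$
\tfrac12\big(\|S+R\|_\ell^2+\|S-R\|_\ell^2\big)\le\|S\|_\ell^2+(\ell-1)\|R\|_\ell^2 .
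$$

So $x\mapsto\|S+xR\|_\ell^2-(\ell-1)x^2\|R\|_\ell^2$ is concave and lies below its tangent at zero. For $S\succeq0$, this reads

$$
\|S+R\|_\ell^2\le\|S\|_\ell^2+2\|S\|_\ell^{2-\ell}\operatorname{tr}(S^{\ell-1}R)+(\ell-1)\|R\|_\ell^2, \tag{13}
$$

where the middle term is zero if $S=0$.

Since $w^t\ge\varepsilon\bar w$, we have $\|R_t\|_\ell\le\rho:=4\Phi(\bar w)/\varepsilon$.

For $t\ge1$, the criterion passed to Algorithm 1 is $w\mapsto\operatorname{tr}(S_t^{\ell-1}\mathcal R(w))$. For $\Phi_T$, this uses that $S_t$ is diagonal. By Hölder's inequality, the infimum of this criterion is at most $(1+\varepsilon)\|S_t\|_\ell^{\ell-1}\Phi^*$. Theorem 2 and $w^t\ge(1-\varepsilon)\widehat w^t$ then give

$$
\mathbb E\big[\operatorname{tr}(S_t^{\ell-1}R_t)\mid\text{past}\big]\le\beta\|S_t\|_\ell^{\ell-1},\qquad\beta=\frac{(1+\varepsilon)^4(1+10\varepsilon)}{1-\varepsilon}\Phi^* .
$$

Put $x_t=(\mathbb E\|S_t\|_\ell^2)^{1/2}$. By (13), $x_{t+1}^2\le(x_t+\beta)^2+\ell\rho^2$. Induction gives $x_t\le t\beta+\rho\sqrt{\ell t}$.

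Let $\bar w^+$ be the design at the end of the stage. Operator convexity of the inverse gives $\mathcal R(\bar w^+)\preceq S_T/T$. Hence

$$
\mathbb E\,\Phi(\bar w^+)\le\beta+\rho\sqrt{\ell/T}\le\beta+\varepsilon\,\Phi(\bar w).
$$

**All stages.** By (1), after $s=\lceil\log_2m\rceil+1$ stages,

$$
\mathbb E\,\Phi(\bar w)\le\frac\beta{1-\varepsilon}+\varepsilon^sm\Phi^*=(1+O(\varepsilon))\Phi^* .
$$

Algorithm 1 is run $sT$ times. A product with $S_t^{(\ell-1)/2}$ takes at most $\ell T$ applications of stored operators. Together with Theorem 2, this gives the stated counts. ∎

## D Proofs of Proposition 1 and Theorem 4

We use three published results, each of which holds with high probability.

- **Minimum-cost flow** (Chen et al., 2022). On a graph with $m$ arcs and integral demands, capacities and costs bounded by $W$, an exact minimum-cost flow can be found in time $m^{1+o(1)}\log^2W$.
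- **Shortest paths** (Bernstein et al., 2022). With integral lengths bounded by $W$ in absolute value and no negative cycle, single-source distances can be found in time $m\operatorname{polylog}(m)\log W$.
- **Laplacian solving** (Kyng and Sachdeva, 2016). A sparse Cholesky factorization that approximates a Laplacian spectrally within a constant factor can be built and applied in time $m\operatorname{polylog}(m)$.

A fixed number $O(\log(1/\varepsilon))$ of Richardson steps, followed by rescaling, turns the third result into the linear solver of Section 2.3.

### D.1 A Piecewise-Linear Surrogate

The oracle objective is homogeneous of degree two in $(v,g,b)$, so we may assume $\xi=1$. Let $v^*$ be its maximizer and $\mathrm{OPT}\ge0$ its maximum. By (4),

$$
Q(v^*)\le2g^\top v^*\le2\sqrt{\Lambda\,Q(v^*)},\qquad\text{so}\qquad Q(v^*)\le4\Lambda .
$$

Put $h=1/(2\sqrt m)$. Let $\mathcal T=\{h,2h,4h,\dots\}$, stopping at the first element that is at least $2\sqrt\Lambda$. Let $\varphi$ interpolate $t^2$ linearly between consecutive points of $\{0\}\cup\mathcal T$, and set $\varphi=+\infty$ beyond the last point. Then $\varphi(t)\ge t^2$ for all $t\ge0$, and $\varphi(t)\le2t^2+h^2$ wherever $\varphi$ is finite.

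Write $\theta_j(v)=\max_{e\in I_j}\|v\|_e$. For a star $I_j$ with coefficient $a$, let $\varrho_j(v)$ be $\sqrt a$ times the difference between the largest and smallest values of $v$ on its vertices. The grounded vertex has value zero. Then $\theta_j\le\varrho_j\le2\theta_j$.

For $t\in\mathcal T$, define

$$
Q_t(v)=\sum_e\varphi\big(\sqrt{w_e}\|v\|_e\big)+\sum_{j\ge2}\varphi\big((\varrho_j(v)-b_j)_+\big)+t^2
$$

if $\theta_1(v)\le b_1+t$, and $Q_t(v)=+\infty$ otherwise. By construction $Q_t\ge Q$.

Let $y=(\theta_1(v^*)-b_1)_+$, and let $t$ be the least element of $\mathcal T$ that is at least $y/8$. Then $t^2\le y^2/16+h^2$ and $\theta_1(v^*/16)\le b_1+t/2$. For each star,

$$
(\varrho_j(v^*/16)-b_j)_+\le\tfrac18(\theta_j(v^*)-b_j)_+ .
$$

All arguments of $\varphi$ at $v^*/16$ are at most $\sqrt\Lambda/4$. Comparing the at most $2m$ terms one by one gives $Q_t(v^*/16)\le Q(v^*)/16+1/2$. For this $t$, therefore,

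$$
2g^\top(v^*/16)-Q_t(v^*/16)\ge\frac{\mathrm{OPT}}{16}-\frac12. \tag{14}
$$

### D.2 Reduction to Minimum-Cost Flow

Fix $t\in\mathcal T$. For each star, add two vertices whose values must lie above and below all values on the star, and use their difference in $\varrho_j$. This is Lawler's (1973) construction for hyperedges.

Every penalty is now a convex piecewise-linear function of the difference of two values. Up to the constant $t^2$, the problem becomes

$$
\max_v\ 2g^\top v-\sum_{\text{arcs }(x,y)}\mathrm{cap}_{xy}\,(v_x-v_y-\mathrm{cost}_{xy})_+ . \tag{15}
$$

There are $O(m\log(m\Lambda))$ arcs, possibly parallel. Each cost is the location of a breakpoint and is nonnegative. Each capacity is the increase in slope at that breakpoint, and an infinite capacity represents a hard constraint.

Problem (15) is the linear-programming dual of minimum-cost flow with supplies $2g$, balanced at the grounded vertex. The flow problem is feasible, because every original edge gives arcs of infinite capacity in both directions.

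By (4) and connectivity, all finite data and all feasible $v$ are bounded by $\mathrm{poly}(mU\Lambda)$. Round the costs down, the finite capacities up, and $g$ to the nearest point, on a grid of sufficiently small spacing $1/\mathrm{poly}(mU\Lambda)$. The feasible set can only shrink, and the objective changes by at most $1/4$ on it. The point in (14) remains feasible, because each hard constraint either has cost zero or has inverse-polynomial slack there.

For the value of $t$ in (14), an exact maximizer $z$ of the rounded problem therefore satisfies

$$
2g^\top z-Q(z)\ge2g^\top z-Q_t(z)\ge\frac{\mathrm{OPT}}{16}-1 .
$$

To compute $z$, replace each infinite capacity by a number larger than the total supply, and scale the data to integers. Since costs are nonnegative, some optimal flow is acyclic and leaves those arcs unsaturated. By complementary slackness, the replacement does not change the dual optimizers. Find a minimum-cost flow. Then recover optimal dual values from shortest-path distances in its residual graph, measured from an auxiliary source.

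We do this for every $t\in\mathcal T$ and return the vector with the largest value of $2g^\top z-Q(z)$. The total time is $m^{1+o(1)}\operatorname{polylog}(mU\Lambda)$. If (4) fails, the routine may stop at this time limit and return zero. This proves Proposition 1. ∎

**Proof of Theorem 4.** Take $k=1$, $a_e=1/c_e$ and $q_e=a_ew_e$. Apply Theorem 3 and the observation after it, using Proposition 1 and the Laplacian solver. ∎

## E Proof of Theorem 5

Define $\operatorname{load}_x(q)=\pi_x^{-1}\sum_{e\ni x}q_e$, and let $\Phi^*$ now denote the infimum over $\mathcal Q_\pi$.

**The subdivided instance.** Fix a positive probability vector $\mu$ on the vertices. Replace each edge $e=xy$ by a path of three edges.

- The segment incident to $x$ has coefficient $\pi_x/\varepsilon$ and belongs to the group of $x$. The segment incident to $y$ is treated in the same way. These groups are stars.
- The middle segment has coefficient $(\mu_x/\pi_x+\mu_y/\pi_y)^{-1}$. All middle segments form the group $I_1$.

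Pad $K$ with zero rows at the new vertices. Proposition 1 applies to this instance.

A design assigns each segment a conductance, equal to its coefficient times its weight. Let $q_e$ be the series conductance of the path replacing $e$, so that $1/q_e$ is the sum of the three reciprocals. The Schur complement of the subdivided Laplacian onto the original vertices is $\mathcal L(q)$. The criterion of the subdivided instance therefore equals $\Phi(q)$.

Since $q_e$ is at most each of its three conductances, every feasible design satisfies

$$
\operatorname{load}_x(q)\le1/\varepsilon\ \text{ for all }x,\qquad\sum_x\mu_x\operatorname{load}_x(q)\le1. \tag{16}
$$

Conversely, take $q^*\in\mathcal Q_\pi$. Give each middle segment conductance $q_e^*$ and each outer segment conductance $q_e^*/\varepsilon$. This design is feasible and has series conductances $q^*/(1+2\varepsilon)$. So Theorem 3 produces weights $q$ that satisfy (16) and

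$$
\mathbb E\,\Phi(q)\le(1+O(\varepsilon))\Phi^*. \tag{17}
$$

**Enforcing every cap.** For $t=1,\dots,T'$, where $T'=\lceil\varepsilon^{-3}\log n\rceil$, compute such weights $q^t$ using

$$
\mu^t_x\propto\exp\Big(\varepsilon^2\sum_{s<t}\operatorname{load}_x(q^s)\Big).
$$

We have $e^z\le1+(1+\varepsilon)z$ on $[0,\varepsilon]$. By (16), the sum of the unnormalized weights grows by a factor of at most $\exp((1+\varepsilon)\varepsilon^2)$ in each round. The average $\bar q$ of the $q^t$ therefore satisfies

$$
\operatorname{load}_x(\bar q)\le1+\varepsilon+\frac{\log n}{\varepsilon^2T'}\le1+2\varepsilon\quad\text{for all }x .
$$

Return $\bar q/(1+2\varepsilon)$, which lies in $\mathcal Q_\pi$. By convexity and (17), its expected criterion is at most $(1+O(\varepsilon))\Phi^*$. Markov's inequality and a constant rescaling of $\varepsilon$ give the stated success probability.

Finally, $\mu_x^t\ge e^{-\varepsilon T'}/n$. The coefficients of each subdivided instance thus lie in $[1/U',U']$ with $\log U'=O(\log U+\varepsilon^{-2}\log n)$. Each instance has $3m$ edges, so the total running time is (5). ∎
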